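\documentclass[pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newtheorem{theorem}{Theorem}
\begin{document}

\title{Cournot markets in which entanglement alone sustains a cartel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We remove the disentangling gate from the quantum Cournot's Duopoly of asymmetric
information, so that each firm can only measure its own half of a two-mode squeezed
vacuum. For any $\gamma_0>0$ and $\varepsilon>0$ we construct a decreasing, piecewise
smooth demand curve and independent two-valued private costs with the following property.
Every squeezing $\gamma\geqslant\gamma_0$ supports an exact equilibrium with at least
$1-\varepsilon$ of the monopoly profit, while no equilibrium based on cost-independent
classical signals or separable states yields more than $\varepsilon$ of it. Such a gap
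requires both costs to be private. For linear demand entanglement has no effect, but a
perturbation of arbitrarily small slope can make it strictly profitable.
\end{abstract}
\maketitle

\section{Introduction}

The theory of quantum games \cite{meyer,ewl} reached market competition with the work of
Li, Du and Massar \cite{ldm}. In their scheme two Cournot firms displace the halves of a
two-mode squeezed vacuum, and a joint gate $\hat J(\gamma)^\dagger$ is applied before the
quantities are read out. Du, Li and Ju \cite{dlj} gave one firm a private cost. They found
that the squeezing $\gamma$ can raise the profits when a measure $s$ of informational
asymmetry is below $4/27$, and lowers them when $s$ is larger. More general quadratic gates
have been studied since \cite{bolonek}. In all these schemes the joint gate lets each firm
change the quantity of its rival. This is open to the objection of van Enk and Pike
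\cite{enk} that a different classical game is being played, and S.-B. Li \cite{sbli} has
reproduced the profit formulas of Ref.~\cite{dlj} without entanglement. It is natural to
ask what the entangled state and the private costs of Ref.~\cite{dlj} can achieve with no
joint gate.

There is reason to expect an effect, because local measurements on an entangled state can
create new equilibria in games of incomplete information
\cite{lamura,brunner,pappa,auletta}. The economic examples closest to ours are a game with
two prices, due to Dahl and Landsburg \cite{dahl}, and a game of bidding or not bidding,
due to Brunner and Linden \cite{brunner}. Weakly entangled states are useful in suitably
chosen games \cite{banik}. Unbounded advantages have been obtained by increasing the number
of types \cite{buhrman}, and by imposing penalties or adding players \cite{groisman}. These
constructions use finite payoff tables. Cournot's Duopoly is more rigid in two respects.
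First, all the payoffs come from the unit costs and one decreasing function of the total
quantity. Second, a firm may deviate to any quantity at all, so it cannot be confined to
the answers of a Bell test.

In this paper we show that entanglement can nevertheless account for almost the whole
difference between zero profit and monopoly profit. For any $\gamma_0>0$ we construct a
market, with two equally likely costs for each firm and arbitrarily small $s$, in which
every $\gamma\geqslant\gamma_0$ supports an almost perfect cartel as an exact equilibrium.
In the same market all equilibria without entanglement are almost profitless
(Theorem~\ref{main}). This covers separable quantum states, which in other games can beat
all classical correlation \cite{wang}. The demand curve is built for the purpose and has
many small kinks. Some departure from the market of Ref.~\cite{dlj} is unavoidable, since
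no such gap occurs if demand is linear or if only one cost is private. A strict advantage
does occur for demand curves arbitrarily close to a linear one (Theorem~\ref{near}).

\section{Classical Cournot's Duopoly of two-sided asymmetric information}

Firms 1 and 2 choose quantities $q_1,q_2\geqslant0$ and earn
\begin{equation}
u_j=q_j\,[P(Q)-c_j],\qquad Q=q_1+q_2 .
\end{equation}
By a \emph{market} we mean the following data. The price $P$ is continuous and piecewise
smooth, decreases strictly until it reaches zero at a finite $Q$, and is zero afterwards.
The costs are independent, each equals $c_H$ or $c_L$ with probability $1/2$
($c_H>c_L>0$), and each is known only to its own firm. The informational asymmetry of
Ref.~\cite{dlj} is then $s=(c_H-c_L)^2/4k^2$, with $k=P(0)-\E c_j$. The joint profit never
exceeds the monopoly profit
\begin{equation}
\Pi=\max_{Q\geqslant0}\,Q\,[P(Q)-c_L].
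\end{equation}
We label the costs of firms 1 and 2 by $x,y\in\{0,1\}$, with $0$ standing for $c_L$.

An \emph{outcome} is a joint law of the costs and the quantities. We call it
\begin{itemize}
\item \emph{obedient} if neither firm raises its expected profit by replacing $q_j$ with a
measurable function of $(c_j,q_j)$;
\item \emph{nonsignalling} if each pair $(c_j,q_j)$ is independent of the rival's cost;
\item \emph{local} if it can be generated as $q_1=p_x$, $q_2=r_y$ from a random vector
$(p_0,p_1,r_0,r_1)$ independent of the costs.
\end{itemize}
Local outcomes are nonsignalling. A \emph{local equilibrium} is an obedient local outcome.
Every mixed Bayes-Nash equilibrium is one. So is every equilibrium in which the firms first
receive correlated classical signals that are independent of the costs.

\emph{Two cases without a gap.} In this paragraph and the next the costs may have any
independent distributions on finitely many positive values. Suppose first that $c_1$ is
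commonly known, as in Ref.~\cite{dlj}. Then every nonsignalling outcome is local: draw
$q_1$, and then draw one quantity for each cost of firm 2 from its conditional law given
$q_1$.

Suppose next that $P=\max\{\bar P-Q,0\}$. We use the standard concavity argument for
correlated equilibria \cite{liu,neyman}. Quantities above $\bar P/2$ are strictly
dominated, and on $[0,\bar P/2]^2$ the price is linear. Let the functions
$q_j^*(c_j)\in[0,\bar P/2]$ maximize
$\E[\sum_j(\bar P-c_j-q_j)q_j-q_1q_2]$. They form a Bayes-Nash equilibrium. Given an
obedient nonsignalling outcome, put $e_j=q_j-q_j^*(c_j)$ and $Q^*=q_1^*+q_2^*$. Then
\begin{equation}
\E[(\bar P-c_j-q_j^*-Q^*)e_j]\leqslant0\leqslant\E[(\bar P-c_j-q_j-Q)e_j].
\end{equation}
The left inequality follows from the optimality of $q_j^*$ and nonsignalling. The right one
is obedience against a small move towards $q_j^*$. Subtracting and summing over $j$ gives
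$\E[e_1^2+e_2^2+(e_1+e_2)^2]\leqslant0$. Thus for linear demand the classical equilibrium
is the only obedient nonsignalling outcome.

\emph{Construction of the market.} Our price function is a simple background with small
teeth added near $Q=2$. The heights of the teeth come from the tilted form \cite{amp} of
the CHSH inequality \cite{chsh}, which was also used for games in Ref.~\cite{banik}. For
$0<\phi<\pi/4$ put
\begin{equation}
C=\cos2\phi,\qquad S=\sin2\phi,\qquad L=\sqrt{1+S^2},\qquad
\kappa_\phi=\frac{2-L-C}{160L}.
\end{equation}
Since $L^2+C^2=2$ and $L>1>C$, we have $0<\kappa_\phi<1/10$. For $a,b=\pm1$ define
\begin{align}
V(a,b|x,y)&=(-1)^{xy}ab+\frac CL f_{xy}\,a-(-1)^xC\,b,\nonumber\\
H_\phi(a,b|x,y)&=1+\frac1{20}\left[V(a,b|x,y)-\frac{2+L+C}{4L}\right],\label{table}
\end{align}
where $f_{10}=-1$ and the other $f_{xy}$ equal $1$. As $|V|\leqslant3$, we have
$4/5\leqslant H_\phi\leqslant6/5$. For any signs $a_0,a_1,b_0,b_1$,
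\[
\sum_{x,y}V(a_x,b_y|x,y)=a_0(b_0+b_1)+a_1(b_0-b_1)+\frac{2C}La_0\leqslant2+\frac{2C}L ,
\]
and therefore
\begin{equation}
\frac14\sum_{x,y}H_\phi(a_x,b_y|x,y)\leqslant1-2\kappa_\phi.\label{chsh}
\end{equation}

Fix a nonempty finite set $\Lambda\subset(0,\pi/4)$, to be chosen in Sec.~III, and let
$\kappa=\min_{\phi\in\Lambda}\kappa_\phi$. Fix also $1.9\leqslant Q_-<2$ and
$R\geqslant12$, and put $Q_+=3R/2$. The background is
\begin{equation}
N(Q)=\begin{cases}
16/Q_-^2+Q_--Q, & Q\leqslant Q_-,\\
16/Q^2, & Q_-\leqslant Q\leqslant Q_+,\\
\max\{16/Q_+^2+Q_+-Q,\,-1\}, & Q\geqslant Q_+ .
\end{cases}\label{N}
\end{equation}
Comparing slopes shows that $N(Q)\leqslant16/Q^2$ for all $Q>0$. We use three small scales,
\begin{equation}
\tau=h^2,\qquad\delta=h^3,\qquad d=h^5 .
\end{equation}
From now on $h>0$ is sufficiently small. The required smallness and the constants in
$O(\cdot)$ depend only on $\Lambda$ and the background. The costs are
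\begin{equation}
c_j=1-2\delta-2t_j,\qquad t_1=(-1)^x\tau,\qquad t_2=(-1)^y\tau .
\end{equation}
For each $\phi\in\Lambda$ introduce eight \emph{marked quantities}
\begin{equation}
p^\phi_{x,a}=1+(-1)^x\tau+10^{\ell}d,\qquad r^\phi_{y,b}=1+(-1)^y\tau+10^{\ell}d ,
\end{equation}
where each of the $8|\Lambda|$ quantities has a different exponent
$\ell\in\{1,\dots,8|\Lambda|\}$. The price is
\begin{align}
P(Q)&=1+N(Q)+\delta^2G(Q),\label{P}\\
G(Q)&=\sum_{\phi,x,y,a,b}H_\phi(a,b|x,y)\,
\max\Big\{0,\,1-\frac{|Q-p^\phi_{x,a}-r^\phi_{y,b}|}{d}\Big\}.\nonumber
\end{align}
Each term of $G$ is a triangular tooth with centre $p^\phi_{x,a}+r^\phi_{y,b}$.

The marked quantities have a \emph{separation property}: two sums of $n\leqslant4$ marked
quantities each, with repetitions allowed, that differ by less than $10d$ have the same
terms. Indeed, the multiples of $\tau$ must cancel because $d\ll\tau$. The remaining
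difference is a multiple of $10d$, hence zero, and the decimal digits identify the terms.

In particular the teeth are disjoint, so $0\leqslant G\leqslant6/5$. They lie in three
clusters, within $O(d)$ of $2-2\tau$, $2$ and $2+2\tau$. On their flanks the slope of
$\delta^2G$ has modulus between $4h/5$ and $6h/5$. Hence $P$ decreases strictly until it
vanishes, and we have a market, with $s=O(\tau^2)$ and
\begin{equation}
u_j=q_j\,[N(Q)+2\delta+2t_j+\delta^2G(Q)].
\end{equation}

Write $g(q,r)=\partial_q[qN(q+r)]$. Then
\begin{equation}
g(q,r)\geqslant2\quad(q+r<Q_-),\qquad
g(q,r)=\frac{16(r-q)}{(q+r)^3}\quad(Q_-<q+r<Q_+).\label{g}
\end{equation}
For $q>R$ no tooth is met. There $g\leqslant-8R/Q_+^3$ on the middle piece of $N$, and
$g\leqslant-1$ beyond it. So every quantity above $R$ is strictly worse than $R$, whatever
the rival does, and $q_j\leqslant R$ almost surely in every obedient outcome. Glicksberg's
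existence theorem for continuous games on compact strategy sets \cite{glicksberg} now shows
that local equilibria exist.

The idea behind Eq.~(\ref{N}) is that on the middle piece each firm would like to match its
rival, and the term $2\delta$ makes it want slightly more. Near $q_1=q_2=1$ the gain from
producing more is about $\delta^2$. The teeth can offset this gain only if the average of
$G$ is at least about $1$. We now show that local strategies cannot arrange this, and that
the quantities are then driven far upwards.

\emph{A Bell inequality for quantities.} Let $p_0,p_1,r_0,r_1$ be any quantities and
$Q_{xy}=p_x+r_y$. We claim that
\begin{equation}
\frac14\sum_{x,y}G(Q_{xy})\leqslant1-\kappa\label{bell}
\end{equation}
if some $G(Q_{xy})$ vanishes, and also if $p_0-p_1\geqslant\tau$ and
$r_0-r_1\geqslant\tau$.

In the first case the average is at most $9/10$. Otherwise all four totals lie on teeth,
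and the two inequalities put $Q_{00}$ in the top cluster, $Q_{11}$ in the bottom one, and
$Q_{01},Q_{10}$ in the middle one. The top and bottom centres have the form
$p^\phi_{0,a}+r^\phi_{0,b}$ and $p^{\phi'}_{1,a'}+r^{\phi'}_{1,b'}$. Since
$Q_{00}+Q_{11}=Q_{01}+Q_{10}$, their sum is within $4d$ of the sum of the two middle
centres. By separation the middle centres are $p^\phi_{0,a}+r^{\phi'}_{1,b'}$ and
$p^{\phi'}_{1,a'}+r^\phi_{0,b}$, in some order. These are centres only if $\phi=\phi'$, so
Eq.~(\ref{chsh}) gives Eq.~(\ref{bell}).

\emph{The profits in a local equilibrium.} Take any local equilibrium and define
\begin{equation}
z_j=q_j-t_jq_j^3 ,
\end{equation}
so that $z_j\geqslant0$ and $|z_j-q_j|\leqslant R^3\tau$. We shall prove that
$z_1,z_2>R/4$ almost surely. Suppose not, and let $T$ be the least element of
$1+\tau/2+\tau\mathbb Z$ for which $\min\{z_1,z_2\}\leqslant T$ has positive probability.
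Then $T\leqslant R/4+\tau$, and $z_1,z_2>T-\tau$ almost surely. Call firm $j$
\emph{restrained} if $z_j\leqslant T$, and let $\chi_j$ be the indicator of this event. Put
\begin{equation}
\Gamma_1=\delta^{-2}\,[u_1(q_1+\delta,q_2)-u_1(q_1,q_2)-2\delta t_2],
\end{equation}
and define $\Gamma_2$ symmetrically. A firm may add $\delta$ to its quantity whenever it is
restrained, and nonsignalling gives $\E[\chi_1t_2]=\E[\chi_2t_1]=0$. Obedience therefore
requires
\begin{equation}
\E[\chi_1\Gamma_1+\chi_2\Gamma_2]\leqslant0.\label{obey}
\end{equation}

Let firm 1 be restrained. Then $q_1=T+O(\tau)$ and $q_1+q_2+\delta<Q_+$. Also
$q_2-q_1\geqslant-(1+2R^3)\tau\geqslant-Q_+^3\tau$. Since $G\geqslant0$,
\begin{equation}
\Gamma_1\geqslant\frac1{\delta^2}\int_{q_1}^{q_1+\delta}g(v,q_2)\,dv
+2+\frac{2(t_1-t_2)}\delta-q_1G(Q).\label{gain}
\end{equation}
If $T\leqslant0.9$, then $v\leqslant0.91$ in this integral, and $v+q_2>Q_-$ implies
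$q_2-v>0.08$. By Eq.~(\ref{g}) the integrand exceeds a positive constant, so $\Gamma_1>0$.
The same holds for firm 2, contrary to Eq.~(\ref{obey}). Hence $T>0.9$, and
\[
\nu=2-T^{-3}\in(0.6,\,2).
\]

If $q_2-q_1>Q_+^3\tau$, the integrand is at least $5\tau$, and
$\Gamma_1\geqslant1/h-O(1)$. In the remaining case $|q_2-q_1|\leqslant Q_+^3\tau$, and we
have
\begin{align}
g(v,q_2)&\geqslant2T^{-3}(q_2-v)-O(\tau^2),\nonumber\\
q_2-q_1&=z_2-z_1+(t_2-t_1)T^3+O(\tau^2).\label{expand}
\end{align}
If in this case $G(Q)>0$, then $q_1,q_2,T$ and $\nu$ all equal $1+O(\tau)$, and
\begin{equation}
z_1+z_2=Q-t_1-t_2+O(\tau^2)\in2T+\tau+2\tau\mathbb Z+O(\tau^2).\label{lattice}
\end{equation}
In particular $q_1G=\nu G+O(\tau)$ whether or not $G$ vanishes. Substituting
Eq.~(\ref{expand}) in Eq.~(\ref{gain}), and using $\tau^2/\delta=h$, we obtain
\begin{equation}
\Gamma_1\geqslant\nu\,[1-G(Q)]+\frac{2(z_2-z_1)}{T^3\delta}-O(h).\label{close}
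\end{equation}

Suppose that only firm 1 is restrained. Then $z_2-z_1\geqslant|z_1+z_2-2T|$. So the middle
term of Eq.~(\ref{close}) is nonnegative, and by Eq.~(\ref{lattice}) it exceeds $1/h$ when
$G(Q)>0$. If both firms are restrained, then $|q_2-q_1|\leqslant Q_+^3\tau$, so
Eq.~(\ref{close}) applies to each and the middle terms cancel. Altogether
\begin{equation}
\chi_1\Gamma_1+\chi_2\Gamma_2\geqslant
\begin{cases}
\nu-O(h), & \text{exactly one firm restrained},\\
2\nu\,[1-G(Q)]-O(h), & \text{both restrained}.
\end{cases}\label{two}
\end{equation}

Now fix a value of $(p_0,p_1,r_0,r_1)$ with at least one restrained entry, and sum
$\chi_1\Gamma_1+\chi_2\Gamma_2$ over the four cost pairs. If some entry is not restrained,
the first line of Eq.~(\ref{two}) occurs at least twice and the second at most twice. The
sum is then at least $2\nu-4\nu/5-O(h)>0$.

If all four entries are restrained, Eq.~(\ref{bell}) applies. To see this, suppose that no
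$G(Q_{xy})$ vanishes. Since $z_1+z_2\in(2T-2\tau,2T]$, Eq.~(\ref{lattice}) gives
$Q_{xy}=2T-\tau+t_1+t_2+O(\tau^2)$. Thus $p_0-p_1$ and $r_0-r_1$ equal $2\tau+O(\tau^2)$,
as required. The sum is therefore at least $8\nu\kappa-O(h)>0$.

Some entry is restrained with positive probability, and the sum is zero when none is. This
contradicts Eq.~(\ref{obey}). Hence $z_1,z_2>R/4$, and $R/3\leqslant Q\leqslant2R$. There
are no teeth in this range, and $N\leqslant16/Q^2$. So in every local equilibrium, almost
surely,
\begin{equation}
u_1+u_2\leqslant\frac{48}R+O(\tau).\label{classical}
\end{equation}
By contrast, $QN(Q)$ increases up to $Q_-$ and is at most $16/Q$ afterwards, so that
\begin{equation}
\Pi=\frac{16}{Q_-}+O(\tau)>8.\label{monopoly}
\end{equation}

\section{Quantum Cournot's Duopoly of two-sided asymmetric information}

The firms now share the initial state of Refs.~\cite{ldm,dlj},
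\begin{equation}
|\psi(\gamma)\rangle
=e^{-\gamma(\hat a_1^\dagger\hat a_2^\dagger-\hat a_1\hat a_2)}|0,0\rangle
=\frac1{\cosh\gamma}\sum_{n\geqslant0}(-\tanh\gamma)^n|n,n\rangle .
\end{equation}
The modes are never brought together again. A strategy assigns to each cost of a firm an
arbitrary measurement (POVM) on its own mode, whose result is its quantity. An
\emph{equilibrium} is a pair of strategies from which neither firm gains by changing its
measurements \cite{auletta}. Its outcome is obedient and nonsignalling. If the shared state
is replaced by a separable one, the outcome is also local, and Eq.~(\ref{classical})
applies.

\emph{Reduction to two qubits.} A local phase removes the signs $(-1)^n$. For an integer
$m\geqslant1$ write $n=2mi+me+l$, with $i\geqslant0$, $e\in\{0,1\}$ and
$0\leqslant l<m$. The digit $e$ defines a qubit in each mode; for $m=1$ it is the
pseudospin of Ref.~\cite{chen}. The state is the tensor product of
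\begin{equation}
|\psi_\varphi\rangle=\cos\varphi\,|00\rangle+\sin\varphi\,|11\rangle,\qquad
\tan\varphi=\tanh^m\gamma,
\end{equation}
and a state of the other digits. Let $\gamma\geqslant\gamma_0>0$, and take the least $m$
with $\tanh^m\gamma\leqslant\tanh\gamma_0$. Then $\varphi$ lies in the compact interval
\begin{equation}
I=\{\varphi\in(0,\pi/4):\ \tanh^2\gamma_0\leqslant\tan\varphi\leqslant\tanh\gamma_0\}.
\end{equation}

\emph{The measurements.} Consider first an auxiliary game on $|\psi_\varphi\rangle$, in
which the firms announce signs $a,b$ and are paid by real tables $H^1(a,b|x,y)$ and
$H^2(a,b|x,y)$. With $X,Z$ the Pauli matrices, let them measure
\[
A_x=Z\cos\alpha_x+X\sin\alpha_x,\qquad B_y=Z\cos\beta_y+X\sin\beta_y ,
\]
with projectors $E_{x,a}=(1+aA_x)/2$ and $F_{y,b}=(1+bB_y)/2$. The reduced state of either
qubit is $\rho=\operatorname{diag}(\cos^2\varphi,\sin^2\varphi)$. Given $y$, the result $b$
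leaves qubit 1 in the unnormalized state $\sigma_{y,b}=\sqrt\rho\,F_{y,b}\sqrt\rho$, and
$\sum_b\sigma_{y,b}=\rho$. Put
\begin{equation}
K_{x,a}=\frac12\sum_{y,b}H^1(a,b|x,y)\,\sigma_{y,b},\qquad Y_x=\sum_aK_{x,a}E_{x,a},
\end{equation}
so that firm 1 with cost $x$ expects $\Tr Y_x$. The operators of firm 2 are defined in the
same way.

We claim that each $\phi\in(0,\pi/4)$ has an $\eta_\phi>0$ with the following property. If
$|\varphi-\phi|<\eta_\phi$, and the entries of $H^1,H^2$ are within $\eta_\phi$ of those of
$H_\phi$, then the four angles can be chosen so that each $Y_x$ is Hermitian and
\begin{equation}
Y_x\geqslant K_{x,+},\qquad Y_x\geqslant K_{x,-},\qquad
Y_x\geqslant(1+\kappa_\phi)\rho ,\label{Y}
\end{equation}
and likewise for firm 2. The first two inequalities are the usual conditions for an optimal
measurement \cite{holevo,ykl}. The third will keep a firm on the teeth whatever it learns
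from its qubit.

Start at $\varphi=\phi$ and $H^1=H^2=H_\phi$, with the optimal observables of
Ref.~\cite{amp},
\begin{equation}
A_0=Z,\qquad A_1=X,\qquad B_y=\frac{Z+(-1)^ySX}L .\label{base}
\end{equation}
Let $\hat V_{xy}$ be $V$ with $a,b$ replaced by $A_x,B_y$. With subscripts on $X,Z$
denoting the qubit,
\begin{align*}
\hat V_{00}+\hat V_{01}&=\tfrac2L\,(Z_1Z_2+CZ_1-CZ_2),\\
\hat V_{10}+\hat V_{11}&=\tfrac2L\,(SX_1X_2+CZ_2),\\
\hat V_{0y}+\hat V_{1y}&=\tfrac1L\,[Z_1Z_2+SX_1X_2+CZ_1+(-1)^y(SZ_1X_2+X_1Z_2-CX_1)].
\end{align*}
The vector $|\psi_\phi\rangle$ is fixed by $Z_1Z_2$ and by $SX_1X_2+CZ_1$. It is
annihilated by $Z_1-Z_2$ and by $SZ_1X_2+X_1Z_2-CX_1$. It is therefore an eigenvector of
all four sums, with eigenvalue $2/L$. The terms linear in $a$ and $b$ in
Eq.~(\ref{table}) were distributed to achieve this. Taking a partial trace gives
\begin{equation}
Y_x=(1+2\kappa_\phi)\rho ,\label{flat}
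\end{equation}
and the same for firm 2.

Next let $D_x=K_{x,+}-K_{x,-}$, and let $D_y'$ be its analogue for firm 2. From
$\rho=(1+CZ)/2$, $\sqrt\rho Z\sqrt\rho=(C+Z)/2$ and $\sqrt\rho X\sqrt\rho=SX/2$ we find
\begin{equation}
20D_0=\frac{2C+(1+C^2)A_0}L,\qquad20D_1=\frac{S^2A_1}L,\qquad
20D_y'=\frac{C+LB_y}2 .
\end{equation}
Each is of the form $\mu+\lambda A$, where $A$ is the corresponding observable and
$\lambda>|\mu|$. Whenever $D_x$ has this form,
\[
Y_x-K_{x,-}=(\lambda+\mu)E_{x,+}\geqslant0,\qquad
Y_x-K_{x,+}=(\lambda-\mu)E_{x,-}\geqslant0 ,
\]
and in particular $Y_x$ is Hermitian.

For general parameters $D_x$ is real and symmetric, so it is a combination of $1$, $A_x$
and $\partial A_x/\partial\alpha_x$. We must therefore solve the four equations
\begin{equation}
\Tr\Big[D_x\frac{\partial A_x}{\partial\alpha_x}\Big]=0,\qquad
\Tr\Big[D_y'\frac{\partial B_y}{\partial\beta_y}\Big]=0 .\label{stationary}
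\end{equation}
For $\varphi=\phi$ and $H^1=H^2=H_\phi$ their left sides are $1/20$ times the gradient of
\[
\sum_{x,y}\langle\hat V_{xy}\rangle
=\sum_{x,y}(-1)^{xy}(\cos\alpha_x\cos\beta_y+S\sin\alpha_x\sin\beta_y)
+\frac{2C^2}L\cos\alpha_0 .
\]
At the point (\ref{base}), the Hessian in $(\alpha_0,\alpha_1,\beta_0,\beta_1)$ is $-1/L$
times
\begin{equation}
\begin{pmatrix}
2+2C^2&0&-S&-S\\ 0&2S^2&-S&-S\\ -S&-S&L^2&0\\ -S&-S&0&L^2
\end{pmatrix},
\end{equation}
whose determinant is $4C^2S^4L^2\neq0$. By the implicit function theorem,
Eq.~(\ref{stationary}) has a solution depending continuously on $(\varphi,H^1,H^2)$ near
the starting point. The inequalities $\lambda>|\mu|$ persist there. So does the last
inequality of Eq.~(\ref{Y}), by Eq.~(\ref{flat}) and $\rho>0$. This proves the claim.

We now choose $\Lambda$ to be a finite subset of $I$ for which the intervals
$(\phi-\eta_\phi,\phi+\eta_\phi)$, $\phi\in\Lambda$, cover $I$. It depends only on
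$\gamma_0$.

\emph{The equilibrium.} Given $\gamma\geqslant\gamma_0$, extract the qubits with
$\varphi\in I$, and pick $\phi\in\Lambda$ with $|\varphi-\phi|<\eta_\phi$. We drop the
superscript $\phi$ from its marked quantities. The following argument uses only these
properties of the background:
\begin{itemize}
\item[(N1)] $N$ is Lipschitz, it is smooth near $2$, $g(1,1)=0$ and
$\partial_qg(1,1)=-2$;
\item[(N2)] $q=1$ is the only maximizer of $qN(q+1)$ on $[0,R]$;
\item[(N3)] quantities above $R$ are worse than $R$, whatever the rival does.
\end{itemize}
Here (N1) follows from Eqs.~(\ref{N}) and (\ref{g}), (N2) follows from
$qN(q+1)\leqslant16q/(1+q)^2$, and (N3) was shown in Sec.~II.

For firm 1 with cost $x$, let $u^0(q,r)=q[N(q+r)+2\delta+2t_1]$ be the profit without
teeth, and put
\begin{equation}
\xi=q-1-t_1,\qquad U^0(q,r)=\frac{u^0(q,r)-u^0(1+t_1,r)}{\delta^2},\qquad
U=U^0+qG(q+r).
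\end{equation}
The profit is $\delta^2U$ plus a term that firm 1 cannot influence. When $q$ and $r$ are
$1+O(\tau)$ we have $\partial_qu^0=O(\tau)$. Hence $U^0=O(\tau d/\delta^2)=O(h)$ if
$\xi=O(d)$ and $r$ is marked. It follows that
\[
H^1(a,b|x,y):=U(p_{x,a},r_{y,b})=H_\phi(a,b|x,y)+O(h).
\]
Define $H^2$ in the same way, and take the measurements that satisfy Eq.~(\ref{Y}). The
strategy of firm 1 is to measure $A_x$ and produce $p_{x,a}$. That of firm 2 is to measure
$B_y$ and produce $r_{y,b}$.

The other digits of mode 1 are uncorrelated with the two qubits, so any deviation of firm 1
amounts to a POVM $M(dq)$ on its qubit. The expectation of $U$ is then
$\int\Tr[K(q)M(dq)]$, where
\[
K(q)=\frac12\sum_{y,b}U(q,r_{y,b})\,\sigma_{y,b}.
\]
The prescribed strategy obtains $\Tr Y_x$. It thus suffices to show that
\begin{equation}
K(q)\leqslant Y_x\quad\text{for all }q\geqslant0,\label{goal}
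\end{equation}
and by (N3) we may assume $q\leqslant R$.

By (N1) there is a constant $\xi_0>0$ such that
$\partial_q^2u^0\leqslant-2/(1+\kappa/2)$ for $|\xi|\leqslant\xi_0$ and marked $r$. If
$|\xi|>\xi_0$, then $\delta^2U=qN(q+1)-N(2)+O(\tau)<0$ by (N2), and Eq.~(\ref{goal})
holds. Let $|\xi|\leqslant\xi_0$, and write $K=K^0+K^G$ according to the two terms of $U$.
By (N1),
\[
\partial_qu^0(1+t_1,r_{y,b})=2\delta+t_2\,\partial_rg(1,1)+O(\tau^2).
\]
The term in $t_2$ does not contribute to $K^0$, because
$\sum_{y,b}(-1)^y\sigma_{y,b}=0$. Taylor's formula gives
\begin{equation}
K^0(q)\leqslant\left[(2+O(h))\frac{|\xi|}\delta
-\frac{\xi^2}{(1+\kappa/2)\delta^2}\right]\rho
\leqslant\Big[1+\frac\kappa2+O(h)\Big]\rho .\label{K0}
\end{equation}
If none of the four totals $q+r_{y,b}$ lies on a tooth, then $K^G=0$, and Eq.~(\ref{goal})
follows from the last inequality of Eq.~(\ref{Y}). Otherwise
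$\xi\in2\tau\mathbb Z+O(d)$, and three cases remain.

(a) $|\xi|\geqslant\tau$. The first bracket in Eq.~(\ref{K0}) tends uniformly to $-\infty$
as $h\to0$, while $K^G\leqslant(6R/5)\rho$. So $K(q)\leqslant0$.

(b) $\xi=O(d)$, and teeth are met for only one value of $y$. Then
$K^0\leqslant O(h)\rho$ and $K^G\leqslant(3q/5)\rho$. So $K(q)\leqslant\rho$.

(c) $\xi=O(d)$, and teeth are met for both values of $y$. Say $q+r_{0,b}$ and
$q+r_{1,b'}$ are within $d$ of the centres $p'+r'$ and $p''+r''$. Then
$r_{0,b}+p''+r''$ and $r_{1,b'}+p'+r'$ differ by less than $2d$, so $r'=r_{0,b}$ by
separation. Thus $|q-p'|<d$, and $p'$ belongs to the same $\phi$. Since $\xi=O(d)$, we have
$p'=p_{x,a}$ for some $a$. On the interval $|q-p_{x,a}|\leqslant d$ each of the four
functions $u_1(q,r_{y,b})$ is largest at $p_{x,a}$, because the slope of its tooth has
modulus at least $4h/5$ while $\partial_qu^0+\delta^2G=O(h^2)$. So
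$K(q)\leqslant K_{x,a}\leqslant Y_x$.

This proves Eq.~(\ref{goal}), and the same argument applies to firm 2. The strategies form
an exact equilibrium, in which
\begin{equation}
q_j=1+t_j+O(d).\label{quantum}
\end{equation}
For the background (\ref{N}) each firm then earns $4+O(\tau)$. By Eq.~(\ref{monopoly}) this
is a fraction $Q_-/2+O(\tau)$ of $\Pi/2$. By Eq.~(\ref{classical}) a local equilibrium
yields at most a fraction $6/R+O(\tau)$ of $\Pi$. Choosing $Q_->2-2\varepsilon$ and
$R>6/\varepsilon$, and then $h$ small, we have proved the following.

\begin{theorem}\label{main}
For every $\gamma_0>0$ and $\varepsilon>0$ there is a market with $s<\varepsilon$ such that
\begin{itemize}
\item[(i)] for every $\gamma\geqslant\gamma_0$, the game with the state
$|\psi(\gamma)\rangle$ has an equilibrium in which each firm earns at least
$(1-\varepsilon)\Pi/2$;
\item[(ii)] in every local equilibrium, and in particular in every equilibrium with a
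separable state, the joint profit is at most $\varepsilon\Pi$.
\end{itemize}
Both bounds hold with probability one.
\end{theorem}

\emph{Nearly linear demand.} Finally, replace the background by
$N(Q)=\max\{3-Q,-1\}$, take $R=2$, and keep the costs and the teeth. The price (\ref{P})
is now that of Ref.~\cite{dlj}, with intercept $4$, plus $\delta^2G$. Where the price is
positive $g=3-2q-r$, so (N1) and (N2) hold. For $q>2$ the marginal profit is at most
$-1+O(h)$, so (N3) holds strictly. Hence the equilibrium (\ref{quantum}) exists for every
$\gamma\geqslant\gamma_0$.

Put $\xi_j=q_j-1-t_j$ and $\Xi=\xi_1+\xi_2$. In a nonsignalling outcome
$\E[t_2\xi_1]=\E[t_1\xi_2]=0$. If also $q_j\leqslant2$, expanding the profits gives
\begin{equation}
\E[u_1+u_2]=W-(1-2\delta)\,\E\,\Xi-\E\,\Xi^2+\delta^2\,\E[QG(Q)],\label{joint}
\end{equation}
where $W$ does not depend on the outcome. In the quantum equilibrium this is at least
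$W-O(d)$.

In a local equilibrium $q_j\leqslant2$. By switching to the quantity $1+t_1+\delta$, firm 1
would gain at least
\[
(\xi_1-\delta)^2+(\xi_1-\delta)(t_2+\xi_2)-\delta^2q_1G(Q).
\]
Add the corresponding expression for firm 2 and take expectations. Since
$QG=2G+O(\tau)$, obedience gives
\begin{equation}
3\delta\,\E\,\Xi\geqslant\E\big[\Xi^2+2\delta^2(1-G(Q))\big]-O(\delta^2\tau).
\end{equation}
For fixed $(p_0,p_1,r_0,r_1)$, the average of the bracket over the four cost pairs is at
least $2\kappa\delta^2$. Indeed, if $|\Xi|>\tau/2$ for some pair, the average is at least
$\tau^2/16-2\delta^2/5$. Otherwise $p_0-p_1\geqslant\tau$ and $r_0-r_1\geqslant\tau$, and
Eq.~(\ref{bell}) applies. Thus $\E\,\Xi\geqslant\kappa\delta/2$, and Eq.~(\ref{joint}) is
at most $W-\kappa\delta/3$. As $d\ll\delta$, we obtain the following.

\begin{theorem}\label{near}
For every $\gamma_0>0$ and $\varepsilon>0$ there is a market with price
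$\max\{4-Q,0\}+B(Q)$, where $B$ has Lipschitz constant at most $\varepsilon$ and vanishes
for $|Q-2|\geqslant\varepsilon$, with the following property. For every
$\gamma\geqslant\gamma_0$, the game with the state $|\psi(\gamma)\rangle$ has an
equilibrium whose expected joint profit is strictly larger than the supremum over all local
equilibria.
\end{theorem}

\section{Conclusion}

We have studied Cournot's Duopoly with private costs when the firms share a squeezed state
and no joint operation follows their moves. In the linear market of Ref.~\cite{dlj}, with
positive costs, the state then changes nothing, so both the gain and the loss found there
rely on the disentangling gate. With two private costs and a suitable demand curve, any
prescribed positive squeezing, and every larger one, raises the best equilibrium profit
from almost zero to almost the monopoly value. In this setting private information on both
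sides is necessary for beating the local equilibria, and an arbitrarily small amount of it
can suffice.

The cartel is one equilibrium among others, since the firms may also ignore the state. Our
demand curves have very fine teeth, and we have not treated noise in the state or the
measurements. Whether a comparable gap can occur for a convex demand curve is left open.

\end{document}
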